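\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\rk}{rk}
\newcommand{\Rh}{\widehat{\mathbb{R}}}

\title{Projections which are free from their images and rational identities between Wachter distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Q$ be an orthogonal projection of rank $\alpha\in(0,1)$ in a tracial non commutative probability space and let $g$ be a bounded operator which is $\star$-free from $Q$. We ask when $Q$ is free from its image under $g$, that is, from the range projection of $gQ$. If the rank of $g$ exceeds $\alpha$, we prove that this happens exactly when one explicit scalar vanishes. We deduce that every $g$ admits a scalar shift $g-c$ which carries $Q$ to a projection free from $Q$, and that $c$ is unique when $\alpha<1/2$. For the free unitary Brownian motion at any time $t>0$, this shift is unique for every $\alpha$ and is determined by the deformed $\chi$-transform of N. Demni and T. Hamdi. When $g$ is itself a projection, we obtain a two-parameter extension of T. Kunisky's identity between Wachter distributions. Finally, we find all the rational maps which push the normalized density of one Wachter distribution to that of another, provided the latter is not the arcsine law. Apart from the trivial ones, they form three quadratic families. This answers a question of Kunisky.
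\end{abstract}
\maketitle

\section{Introduction and main results}
\subsection{Principal angles, the free Jacobi process and Kunisky's identity}
The relative position of two subspaces of a Hermitian space is described by their principal angles. When the subspaces are independent, uniformly distributed and of dimensions proportional to a large ambient dimension, the corresponding orthogonal projections are asymptotically free. The squared cosines of the angles then follow the Wachter distribution (\cite{Wac}, \cite{Col}, \cite{Aub}). The monographs \cite{VDN}, \cite{Nic-Spe} and \cite{Min-Spe} contain the facts from free probability theory needed below.

Two projections $P$ and $Q$ in an arbitrary position may be driven towards freeness by rotating $Q$ with a free unitary Brownian motion $(Y_t)_{t\geq0}$ (\cite{Bia}). The angle operator $PY_tQY_t^{\star}P$ is the free Jacobi process. Its spectral distribution was studied in \cite{Dem}, \cite{DHH}, \cite{Col-Kem}, \cite{Ham} and more recently in \cite{Dem-Ham}, \cite{DGH}. It converges to the Wachter distribution as $t\to+\infty$, but $Q$ and $Y_tQY_t^{\star}$ are not free at any finite time. In their analysis of projections with a common rank $\alpha$, N. Demni and T. Hamdi \cite{Dem-Ham} were led to the map
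\begin{equation}\label{Chi}
\chi_t^{(\alpha)}(u):=\frac{u(u+\alpha)}{(u+1)(u+1-\alpha)}e^{(1+2u)t},
\end{equation}
which is a deformation of the $\chi$-transform of $Y_{2t}$.

In the stationary regime, T. Kunisky noticed by means of asymptotic freeness that $x\mapsto(2x-1)^2$ pushes the normalized Wachter density with ranks $(\alpha,1/2)$ to the one with ranks $(\alpha,\alpha)$ (\cite{Kun}, Proposition C.2). He asked whether other identities hold among these distributions. Demni and Hamdi derived his identity from the Nica--Speicher semi-group and gave a dynamical version of it. Their proofs require one of the ranks to be $1/2$, and they left his question open.

Kunisky's identity can be read geometrically. If $P$ has rank $1/2$ and is free from $Q$, then $2P-{\bf 1}$ is a centered unitary operator, so that $Q$ is free from its mirror image $(2P-{\bf 1})Q(2P-{\bf 1})$. The map $(2x-1)^2$ records the doubling of the angles. This suggests the following question, which does not seem to have been considered:
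\begin{center}
\emph{Which operators, $\star$-free from a subspace, carry it to a subspace free from the original one?}
\end{center}
Two sufficient conditions are classical. The operator may be a centered unitary, or it may be $R$-diagonal (\cite{Haa-Lar}, Lemma 3.7; see also \cite{Kar}, Lemma 3.4). In both cases freeness comes from conjugating by a centered unitary which is free from everything else. We shall give a necessary and sufficient condition, which requires no such structure.

\subsection{Contribution and main results}
Let $\mathscr{A}$ be a von Neumann algebra with unit ${\bf 1}$ and a faithful normal tracial state $\tau$. For $x\in\mathscr{A}$, we write $|x|^2=x^{\star}x$, we denote by $[x]$ the orthogonal projection onto the closure of the range of $x$, and we call $\rk(x):=\tau([x])$ the rank of $x$. Throughout the paper, $\mathscr{B}$ and $\mathscr{C}$ are free von Neumann subalgebras of $\mathscr{A}$, with trace-preserving conditional expectations $\mathbb{E}_{\mathscr{B}}$ and $\mathbb{E}_{\mathscr{C}}$, and
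\begin{equation*}
Q\in\mathscr{B}\ \text{ is an orthogonal projection},\qquad \tau(Q)=\alpha\in(0,1),\qquad g\in\mathscr{C}.
\end{equation*}
The image of $Q$ under $g$ is the projection $[gQ]$. If $\rk(g)\leq\alpha$, then $[gQ]=[g]$ belongs to $\mathscr{C}$ and is trivially free from $\mathscr{B}$ (see Lemma \ref{LemRank}). If $\rk(g)>\alpha$, then by monotonicity there is a unique $s>0$ such that
\begin{equation}\label{Scale}
s\,\tau\left((|g|^2+s)^{-1}\right)=1-\alpha.
\end{equation}
We call it the scale of $g$, and we set
\begin{equation*}
m_{\alpha}(g):=\sqrt{s}\,\tau\left(g(|g|^2+s)^{-1}\right).
\end{equation*}
Our first result shows that this single number decides freeness.

\begin{teo}\label{Th1}
Assume $\rk(g)>\alpha$. Then
\begin{equation}\label{CondExp}
\mathbb{E}_{\mathscr{B}}([gQ])=\alpha+\frac{|m_{\alpha}(g)|^2}{\alpha(1-\alpha)}(Q-\alpha),
\end{equation}
and the following assertions are equivalent:
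\begin{enumerate}
\item[(i)] $[gQ]$ is free from $\mathscr{B}$;
\item[(ii)] $[gQ]$ is free from $Q$;
\item[(iii)] $\tau(Q[gQ])=\alpha^2$;
\item[(iv)] $m_{\alpha}(g)=0$.
\end{enumerate}
\end{teo}

Since (iv) is one complex equation, one may hope to fulfill it by adjusting one complex parameter. We say that $c\in\mathbb{C}$ is a \emph{liberating shift} of $g$ if $[(g-c)Q]$ is free from $Q$. By the above, this projection is then free from the whole algebra $\mathscr{B}$.

\begin{teo}\label{Th2}
Every $g\in\mathscr{C}$ has a liberating shift. It is unique if $\alpha<1/2$. It is also unique if $\alpha=1/2$ and $g$ is not annihilated by a polynomial of degree two.
\end{teo}

Uniqueness may fail in the remaining cases. When $\rk(g-c)>\alpha$ for all $c$, the proof identifies the liberating shifts with the critical points of the logarithmic volume of $(g-c)Q$.

For the free unitary Brownian motion, the shift is unique for all ranks and is computed by the map \eqref{Chi}.

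\begin{pro}\label{Pr1}
Let $t>0$ and assume that $Y_t$ is $\star$-free from $\mathscr{B}$. Let $u$ be the unique positive solution of $\chi_t^{(1-\alpha)}(u)=1$. Then $Y_t$ has exactly one liberating shift, namely
\begin{equation*}
c_t^{(\alpha)}=\sqrt{\frac{u(u+1)}{(u+\alpha)(u+1-\alpha)}}\ \in(0,1).
\end{equation*}
\end{pro}

The free Jacobi process can be written as $P[Y_tQ]P$, where $P\in\mathscr{B}$ is a projection. Proposition \ref{Pr1} says that if $Y_t$ is replaced by $Y_t-c_t^{(\alpha)}$ in this expression, then the resulting operator has exactly the stationary distribution. This holds at every time $t>0$ and for every initial position of $P$ and $Q$.

We now come to Kunisky's question. If $P$ is a projection of rank $\beta\in(0,1)$ which is free from $Q$, then the spectral distribution of $QPQ$ in $(Q\mathscr{A}Q,\tau/\alpha)$ is (\cite{VDN}, Example 3.6.7)
\begin{equation}\label{Wachter}
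\mu_{\infty}^{(\alpha,\beta)}=\frac{(\alpha-\beta)_+}{\alpha}\delta_0+\frac{(\alpha+\beta-1)_+}{\alpha}\delta_1+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\alpha x(1-x)}{\bf 1}_{[x_-,x_+]}(x)dx,
\end{equation}
where $x_{\pm}=(\sqrt{\alpha(1-\beta)}\pm\sqrt{\beta(1-\alpha)})^2$. The normalized density is unchanged when $(\alpha,\beta)$ is replaced by $(\beta,\alpha)$ or by $(1-\alpha,1-\beta)$. It is therefore enough to consider the triangle
\begin{equation*}
\mathcal{T}:=\{(\alpha,\beta):\ 0<\alpha\leq\beta\leq1-\alpha\},
\end{equation*}
on which there are no atoms. Its vertex $(1/2,1/2)$ gives the arcsine law. Applying Theorem \ref{Th1} to $g=P-c$ produces the first of the three identities below. The other two, and the completeness of the list, are obtained by complex analysis.

\begin{teo}\label{Th3}
Let $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ belong to $\mathcal{T}$, with $(\tilde\alpha,\tilde\beta)\neq(1/2,1/2)$. A real rational function $f$ pushes $\mu_{\infty}^{(\alpha,\beta)}$ to $\mu_{\infty}^{(\tilde\alpha,\tilde\beta)}$ if and only if, possibly after replacing $(f,\tilde\beta)$ by $(1-f,1-\tilde\beta)$, one of the following holds:
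\begin{itemize}
\item $f(x)=x$ and $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$;
\item $\alpha<\beta<1-\alpha$ and $(f,\tilde\alpha,\tilde\beta)$ is given by one of the three lines
\begin{align}
f(x)&=\frac{(x-c)^2}{(1-2c)x+c^2},\quad c=\frac{\beta-\alpha}{1-2\alpha},&\tilde\alpha=\tilde\beta&=\alpha,\label{K1}\\
f(x)&=\frac{(x+\alpha-\beta)^2}{(1+\alpha-\beta)^2\,x},&\tilde\alpha=\tilde\beta&=\frac{\alpha}{1+\alpha-\beta},\label{K2}\\
f(x)&=\frac{(x-\alpha-\beta)^2}{(\alpha+\beta)^2(1-x)},&\tilde\alpha=\tilde\beta&=\frac{\alpha}{\alpha+\beta}.\label{K3}
\end{align}
\end{itemize}
\end{teo}

Kunisky's identity is the case $\beta=1/2$ of \eqref{K1}, and it is the only polynomial among these three families. The arcsine target must be set aside, because every $\mu_{\infty}^{(\alpha,\beta)}$ with $(\alpha,\beta)\in\mathcal{T}$ is pushed to it by rational maps of every degree $\geq3$. We construct such maps at the end of the paper, but we do not classify them.

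Theorem \ref{Th1} and a consequence for random matrices are proved in Section 2, and Theorem \ref{Th2} in Section 3. Section 4 deals with the free unitary Brownian motion. In Section 5, we derive \eqref{K1} from Theorem \ref{Th1} and then prove Theorem \ref{Th3}.

\section{An expansion of the range projection: proof of Theorem \ref{Th1}}
The proof has three steps. We first express $[gQ]$ through an inverse taken in the compressed algebra. We then expand this inverse in reduced words. Finally, we read freeness off the first and last letters of these words.

\subsection{Reminder}
A reduced word is a product $x_1\cdots x_n$, $n\geq1$, of centered elements taken alternately from $\mathscr{B}$ and $\mathscr{C}$. We work in $L^2(\mathscr{A},\tau)$, on which left and right multiplications by elements of $\mathscr{A}$ are continuous. By freeness, reduced words are centered and satisfy
\begin{equation*}
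\|x_1\cdots x_n\|_2=\|x_1\|_2\cdots\|x_n\|_2.
\end{equation*}
Two of them are orthogonal if they have different lengths or start in different algebras. In particular, $\mathbb{E}_{\mathscr{B}}$ vanishes on every reduced word which has a letter in $\mathscr{C}$, and symmetrically for $\mathbb{E}_{\mathscr{C}}$.

\begin{lem}\label{LemRank}
If $\rk(g)\leq\alpha$ then $[gQ]=[g]$. If $\rk(g)>\alpha$ then $Q|g|^2Q$ has an inverse $K$ in $Q\mathscr{A}Q$, and $[gQ]=gKg^{\star}$.
\end{lem}
\begin{proof}
In the first case, we may assume $g\neq0$. Put $e=[g^{\star}]$, so that $\tau(e)\leq\alpha$. By \eqref{Wachter}, $eQe$ has no kernel in $e\mathscr{A}e$. Hence $[eQ]=e$ and $[gQ]=[geQ]=[ge]=[g]$.

In the second case, there are $\varepsilon>0$ and a spectral projection $e$ of $|g|^2$ such that $|g|^2\geq\varepsilon e$ and $\tau(e)>\alpha$. Then $QeQ$ is invertible in $Q\mathscr{A}Q$: this is obvious if $e={\bf 1}$, and otherwise \eqref{Wachter} has no atom at $0$ and $x_->0$. Therefore $K$ exists. The operator $gKg^{\star}$ is a self-adjoint idempotent, its range lies in that of $gQ$, and $gKg^{\star}gQ=gQ$.
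\end{proof}

\subsection{A series of reduced words}
Assume $\rk(g)>\alpha$. Multiplying $g$ by a positive number changes neither $[gQ]$ nor $m_{\alpha}(g)$, so we may take the scale of $g$ to be $s=1$. Define
\begin{equation*}
r:=(|g|^2+1)^{-1},\qquad y:=r-(1-\alpha),\qquad p:=\frac{Q-\alpha}{\alpha(1-\alpha)}.
\end{equation*}
Then $y\in\mathscr{C}$ is centered by \eqref{Scale}, and $p\in\mathscr{B}$ is centered as well.

The idea of expanding an inverse in alternating products of centered resolvents is due to U. Haagerup \cite{Haa}, and F. Lehner \cite{Leh} used it to compute spectra. In our situation, the normalization \eqref{Scale} makes the series converge without any smallness assumption.

\begin{lem}\label{LemSeries}
The series $T:=\sum_{n\geq0}p(yp)^n$ converges in $L^2(\mathscr{A},\tau)$, and $K=r+rTr$.
\end{lem}
\begin{proof}
The operator $r-r^2=|g|^2r^2$ is positive and non zero. Thus $\tau(r^2)<\tau(r)=1-\alpha$, and
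\begin{equation*}
\|y\|_2^2<\alpha(1-\alpha)=\|p\|_2^{-2}.
\end{equation*}
Since $\|p(yp)^n\|_2=\|p\|_2(\|y\|_2\|p\|_2)^n$, the series converges, and $T=p+pyT=p+Typ$. Now $p^{-1}=Q-(1-\alpha)$, so that $p^{-1}-y=Q-r$ and
\begin{equation*}
(Q-r)T=T(Q-r)={\bf 1}.
\end{equation*}
It follows that $K':=r+rTr$ satisfies $K'=QTr=rTQ$. The first expression gives $K'=QK'$. The second, together with $|g|^2r={\bf 1}-r$, gives
\begin{equation*}
Q|g|^2QK'=Q|g|^2rTQ=Q({\bf 1}-r)TQ=Q(Q-r)TQ=Q.
\end{equation*}
Multiplying on the left by $K$, we get $K'=K$.
\end{proof}

Since $\mathbb{E}_{\mathscr{C}}(T)=0$, we have $\mathbb{E}_{\mathscr{C}}(K)=r$. For an arbitrary scale $s$, this reads
\begin{equation}\label{Subord}
\mathbb{E}_{\mathscr{C}}(K)=(|g|^2+s)^{-1},
\end{equation}
which is an instance of the subordination phenomenon of \cite{Bia2}.

\subsection{First and last letters: end of the proof of Theorem \ref{Th1}}
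Keep $s=1$ and write $gr=m+z$, where $m=m_{\alpha}(g)$ and $z\in\mathscr{C}$ is centered. We have $\tau(grg^{\star})=1-\tau(r)=\alpha$, and the two lemmas give
\begin{equation}\label{Expansion}
[gQ]-\alpha=(grg^{\star}-\alpha)+zTz^{\star}+m\,Tz^{\star}+\overline{m}\,zT+|m|^2T.
\end{equation}
The right-hand side is a convergent sum of reduced words. The only one having no letter in $\mathscr{C}$ is $|m|^2p$, whence \eqref{CondExp}. Consequently,
\begin{equation*}
\tau([gQ])=\alpha,\qquad\tau(Q[gQ])=\alpha^2+|m|^2,
\end{equation*}
and (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv).

Assume now that $m=0$. Let $\mathcal{H}$ be the closed linear span of the reduced words whose first and last letters lie in $\mathscr{C}$. By \eqref{Expansion}, the bounded operator $e:=[gQ]-\alpha$ belongs to $\mathcal{H}$.

We claim that $xbx'\in\mathcal{H}$ whenever $x,x'\in\mathscr{A}\cap\mathcal{H}$ and $b\in\mathscr{B}$ is centered. This is clear when $x$ and $x'$ are words of the spanning family. It extends to all $x'$ by continuity of the left multiplication by $xb$, and then to all $x$ by continuity of the right multiplication by $bx'$.

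By induction, $eb_1e\cdots b_{n-1}e\in\mathcal{H}$ for all centered $b_1,\dots,b_{n-1}\in\mathscr{B}$. As $\mathcal{H}$ is orthogonal to $\mathscr{B}$, we obtain
\begin{equation*}
\tau(b_0\,eb_1e\cdots b_{n-1}e\,b_n)=0,\qquad b_0,b_n\in\mathscr{B}.
\end{equation*}
The centered elements of the unital algebra generated by the projection $[gQ]$ are the multiples of $e$. Hence (i) holds, and Theorem \ref{Th1} is proved. \qed

\medskip
In matrix terms, one random subspace and one deterministic matrix produce two asymptotically free subspaces.

\begin{cor}
Let $G_N$ be deterministic $N\times N$ matrices, bounded in norm and converging in $\star$-moments to $g$, where $\rk(g)>\alpha$ and $m_{\alpha}(g)=0$. Let $Q_N$ be the projection onto a uniformly distributed subspace of $\mathbb{C}^N$ of dimension $\alpha N+o(N)$. Then $Q_N$ and $[G_NQ_N]$ converge almost surely in joint moments to two free projections of rank $\alpha$.
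\end{cor}
\begin{proof}
By Lemma \ref{LemRank}, the spectrum of $gQg^{\star}$ lies in $\{0\}\cup[\delta,+\infty)$ for some $\delta>0$. With $h(x)=\min(1,x/\delta)$, we thus have $h(gQg^{\star})=[gQ]$. Put $H_N=h(G_NQ_NG_N^{\star})$. The matrices $G_N$ and $Q_N$ are almost surely asymptotically $\star$-free (\cite{Min-Spe}, Chapter 4). By polynomial approximation of $h$, the pair $(Q_N,H_N)$ therefore converges to $(Q,[gQ])$.

Moreover $0\leq H_N\leq[G_NQ_N]$, and the trace of $[G_NQ_N]$ is at most that of $Q_N$. Since $\tau([gQ])=\alpha$, the normalized trace of the positive contraction $[G_NQ_N]-H_N$ tends to zero. So $H_N$ may be replaced by $[G_NQ_N]$, and Theorem \ref{Th1} applies.
\end{proof}

\section{Liberating shifts: proof of Theorem \ref{Th2}}
By Lemma \ref{LemRank} and Theorem \ref{Th1}, $c$ is a liberating shift exactly when either $\rk(g-c)\leq\alpha$, or $\rk(g-c)>\alpha$ and $m_{\alpha}(g-c)=0$.

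\subsection{Existence}
We may assume that $\rk(g-c)>\alpha$ for all $c\in\mathbb{C}$. Then $Q|g-c|^2Q$ has an inverse $K_c$ in $Q\mathscr{A}Q$. Taking the logarithm in this algebra, we define the logarithmic volume
\begin{equation*}
L(c):=\tau\left(\log(Q|g-c|^2Q)\right).
\end{equation*}
It is a smooth real function on $\mathbb{C}$. If $s_c$ denotes the scale of $g-c$, then \eqref{Subord} yields
\begin{equation*}
\partial_{\overline{c}}L(c)=-\tau\left(K_c(g-c)\right)=-\frac{m_{\alpha}(g-c)}{\sqrt{s_c}}.
\end{equation*}
The liberating shifts are therefore the critical points of $L$. Since $L(c)\geq2\alpha\log(|c|-\|g\|)$ for $|c|>\|g\|$, the function $L$ attains its minimum, and a liberating shift exists.

\subsection{Uniqueness}
We start with an observation. For $d\neq d'$, the kernels of $g-d$ and $g-d'$ intersect trivially, so the projection onto their closed span has trace $2-\rk(g-d)-\rk(g-d')$. Hence
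\begin{equation}\label{Ranks}
\rk(g-d)+\rk(g-d')\geq1,\quad\text{with equality only if }(g-d)(g-d')=0.
\end{equation}

Suppose that $\alpha\leq1/2$ and that $g$ has two distinct liberating shifts. We must show that $\alpha=1/2$ and that $g$ satisfies a quadratic equation. After an affine change of $g$, the two shifts are $0$ and $1$. If both $g$ and $g-1$ have rank at most $\alpha$, we conclude by \eqref{Ranks}.

Otherwise, exchanging $g$ and $1-g$ if necessary, we have $\rk(g)>\alpha$. Let $s$ be the scale of $g$. Let $s'$ be the scale of $g-1$ if $\rk(g-1)>\alpha$, and let $s'=0$ if not. Set
\begin{equation*}
A:=|g|^2+s,\qquad A':=|g-1|^2+s',\qquad Z:=A^{-1/2}A'A^{-1/2}.
\end{equation*}
We know that $\tau(gA^{-1})=0$ and $s\,\tau(A^{-1})=1-\alpha$. Since $A'=A-g-g^{\star}+1+s'-s$, it follows that
\begin{equation}\label{TraceZ}
s\,\tau(Z)=s+(1-\alpha)(1+s'-s).
\end{equation}
The polynomial $s\lambda^2-(s+s'+1)\lambda+s'$ has two roots $0\leq\lambda_-<1<\lambda_+$. Completing the square gives
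\begin{equation}\label{Squares}
A'-\lambda_{\pm}A=(1-\lambda_{\pm})\,|g-d_{\pm}|^2,\qquad d_{\pm}:=\frac{1}{1-\lambda_{\pm}}.
\end{equation}
In particular, $\lambda_-\leq Z\leq\lambda_+$. We distinguish two cases.
\begin{itemize}
\item If $s'>0$, then exchanging the roles of the two shifts in \eqref{TraceZ} gives
$s'\tau(Z^{-1})=s'+(1-\alpha)(1+s-s')$. Therefore
\begin{equation*}
0\leq s\,\tau\left(Z^{-1}(Z-\lambda_-)(\lambda_+-Z)\right)=s+s'+1-s\,\tau(Z)-s'\tau(Z^{-1})=2\alpha-1.
\end{equation*}
\item If $s'=0$, then $\lambda_-=0$, $s\lambda_+=s+1$ and $\rk(Z)=\rk(g-1)\leq\alpha$. Therefore
\begin{equation*}
0\leq s\,\tau\left(\lambda_+[Z]-Z\right)\leq(s+1)\alpha-s-(1-\alpha)(1-s)=2\alpha-1.
\end{equation*}
\end{itemize}
In both cases $\alpha=1/2$, and the faithfulness of $\tau$ forces $(Z-\lambda_-)(Z-\lambda_+)=0$. The ranks of $Z-\lambda_-$ and $Z-\lambda_+$ then add up to one. By \eqref{Squares}, they are the ranks of $g-d_-$ and $g-d_+$. So \eqref{Ranks} gives $(g-d_-)(g-d_+)=0$, and Theorem \ref{Th2} is proved. \qed

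\begin{rem}
If $\alpha\geq1/2$ and $g$ is self-adjoint with two eigenprojections of rank $1-\alpha$, then both eigenvalues are liberating shifts. The restrictions in Theorem \ref{Th2} are thus needed.
\end{rem}

\begin{rem}
Let $g$ be self-adjoint. Then $m_{\alpha}(g-c)=0$ forces $c$ to be real, and the two equations for $(c,s)$ are the likelihood equations for fitting a Student law with $(1-\alpha)/\alpha$ degrees of freedom to the spectral distribution of $g$. In this commutative setting, the uniqueness of the solution is known in statistics (\cite{Cop}, \cite{Ken-Tyl}), and the threshold $\alpha=1/2$ corresponds to the Cauchy law. The argument above, which is of Kantorovich type, does not require $g$ to be normal.
\end{rem}

\section{The deformed $\chi$-transform: proof of Proposition \ref{Pr1}}
We use the following results of P. Biane (\cite{Bia}, \cite{Bia1}). For $t>0$, the spectral distribution of $Y_t$ is absolutely continuous and invariant under complex conjugation, and $\tau(Y_t)=e^{-t/2}$. Its moment generating function $\eta_t(\zeta):=\sum_{n\geq1}\tau(Y_t^n)\zeta^n$ satisfies
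\begin{equation}\label{Biane}
\frac{\eta_t(\zeta)}{1+\eta_t(\zeta)}\,e^{t(1+2\eta_t(\zeta))/2}=\zeta,\qquad|\zeta|<1.
\end{equation}

On $(0,+\infty)$, the map
\begin{equation*}
\chi_t^{(1-\alpha)}(u)=\frac{u}{u+\alpha}\cdot\frac{u+1-\alpha}{u+1}\cdot e^{(1+2u)t}
\end{equation*}
is a product of positive increasing functions, and it goes from $0$ to $+\infty$. So it takes the value $1$ exactly once. By Theorem \ref{Th2}, $Y_t$ has a liberating shift $c$, and it suffices to show that any such $c$ equals $c_t^{(\alpha)}$.

Since $Y_t$ has no eigenvalue, $\rk(Y_t-c)=1$ and $m_{\alpha}(Y_t-c)=0$. Moreover $c\neq0$, because $m_{\alpha}(Y_t)=\sqrt{\alpha(1-\alpha)}\,e^{-t/2}$. Let $s$ be the scale of $Y_t-c$, and let $\kappa$ be the larger root of
\begin{equation*}
\kappa^2-(1+|c|^2+s)\kappa+|c|^2=0.
\end{equation*}
This polynomial is negative at $1$ and at $|c|$, hence $\kappa>\max(1,|c|)$. Put $\zeta:=c/\kappa$ and $\rho:=|\zeta|^2\in(0,1)$. Then
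\begin{equation*}
|Y_t-c|^2+s=\kappa|Y_t-\zeta|^2,\qquad s=(\kappa-1)(1-\kappa\rho).
\end{equation*}
Set $u:=\eta_t(\zeta)=\tau\left(\zeta(Y_t-\zeta)^{-1}\right)$. The expansion of the Poisson kernel gives
\begin{equation}\label{Poisson}
D:=\tau\left(|Y_t-\zeta|^{-2}\right)=\frac{1+2\Re(u)}{1-\rho}.
\end{equation}
Writing $(Y_t-c)^{\star}=(Y_t-\zeta)^{\star}-(\kappa-1)\overline{\zeta}$, we see that the conjugate of the equation $m_{\alpha}(Y_t-c)=0$ and the equation \eqref{Scale} read respectively
\begin{equation}\label{System}
u=(\kappa-1)\rho D,\qquad(\kappa-1)(1-\kappa\rho)D=(1-\alpha)\kappa.
\end{equation}
The first one shows that $u>0$. By \eqref{Biane}, $\zeta$ and $c$ are then positive as well. Dividing the two equations in \eqref{System}, we get
\begin{equation*}
\kappa\rho=\frac{u}{u+1-\alpha}.
\end{equation*}
Next, \eqref{Poisson} turns the first equation into $\rho(1+u)=\kappa\rho(1+2u)-u$, that is,
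\begin{equation*}
\zeta^2=\rho=\frac{u(u+\alpha)}{(u+1)(u+1-\alpha)}.
\end{equation*}
Comparing with the square of \eqref{Biane}, we obtain $\chi_t^{(1-\alpha)}(u)=1$. Finally,
\begin{equation*}
c^2=\frac{(\kappa\rho)^2}{\rho}=\frac{u(u+1)}{(u+\alpha)(u+1-\alpha)}=\frac{u(u+1)}{u(u+1)+\alpha(1-\alpha)}<1.
\end{equation*}
This proves the proposition. \qed

\section{Kunisky's identity: extension and classification}
\subsection{The liberating shift of a projection}
Let $P$ be a projection free from $Q$, of rank $\beta\in(\alpha,1-\alpha)$. Set
\begin{equation*}
c:=\frac{\beta-\alpha}{1-2\alpha}\in(0,1),\qquad s:=\frac{1-\alpha}{\alpha}\,c(1-c),\qquad g:=P-c.
\end{equation*}
Since $\beta=\alpha(1-c)+(1-\alpha)c$, we have $(1-c)^2+s=(1-c)\beta/\alpha$ and $c^2+s=c(1-\beta)/\alpha$. Hence
\begin{equation*}
\tau\left(g^2(g^2+s)^{-1}\right)=\alpha(1-c)+\alpha c=\alpha,\qquad\tau\left(g(g^2+s)^{-1}\right)=\alpha-\alpha=0.
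\end{equation*}
So $s$ is the scale of the invertible operator $g$, and $m_{\alpha}(g)=0$. By Theorem \ref{Th1}, $Q[gQ]Q$ has distribution $\mu_{\infty}^{(\alpha,\alpha)}$ in the compressed algebra. On the other hand $g^2=(1-2c)P+c^2$, so that Lemma \ref{LemRank} gives, in this algebra,
\begin{equation*}
Q[gQ]Q=(QPQ-c)\left((1-2c)QPQ+c^2\right)^{-1}(QPQ-c).
\end{equation*}
This is the identity \eqref{K1}. The rest of the section proves Theorem \ref{Th3}, and it contains a second, independent proof of \eqref{K1}.

\subsection{The shape of $f$ on the support}
For $(\alpha,\beta)\in\mathcal{T}$, write $\mu=\mu_{\infty}^{(\alpha,\beta)}$, let $k$ be its density and let $I=[x_-,x_+]$. Put
\begin{equation*}
a:=\beta-\alpha\geq0,\qquad b:=1-\alpha-\beta\geq0.
\end{equation*}
Then
\begin{equation}\label{AB}
a+b=1-2\alpha,\qquad x_-x_+=a^2,\qquad(1-x_-)(1-x_+)=b^2.
\end{equation}
The same objects for $(\tilde\alpha,\tilde\beta)$ carry a tilde. The reflection $y\mapsto1-y$ changes $\tilde\beta$ into $1-\tilde\beta$ and exchanges $\tilde a$ and $\tilde b$. Since the target is not the arcsine law, we may thus assume $\tilde b>0$. Then $\tilde k$ is bounded if $\tilde a>0$. If $\tilde a=0$, it is unbounded only at $\tilde x_-=0$, where it has exact order $y^{-1/2}$.

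Let $f$ be a real rational function pushing $\mu$ to $\tilde\mu$. It has no pole in $I$ and it maps $I$ onto $\tilde I$. For all but finitely many $y\in\tilde I$,
\begin{equation}\label{Push}
\tilde k(y)=\sum_{x\in I,\ f(x)=y}\frac{k(x)}{|f'(x)|}.
\end{equation}

\begin{lem}\label{LemShape}
Either $f$ is monotone on $I$, or it is a fold in the following sense: $\tilde a=0$, $f$ has exactly one critical point $c$ in $(x_-,x_+)$, this point is a zero of order two, and $f(x_-)=f(x_+)=\tilde x_+$. In the latter case, $a>0$ and $b>0$.
\end{lem}
\begin{proof}
Suppose that $f-f(c)$ vanishes to order $j\geq2$ at an interior point $c$. On at least one side of $f(c)$, the right-hand side of \eqref{Push} is locally bounded below by a positive multiple of $|y-f(c)|^{1/j-1}$. This forces $\tilde a=0$, $f(c)=0$ and $j=2$. There is at most one such point, since between two consecutive zeros of $f$ there would be a critical point with a non zero value.

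If $c$ exists, then $f$ has two inverse branches $\xi_-$ and $\xi_+$, which are analytic on $(0,f(x_-))$ and $(0,f(x_+))$ respectively. Suppose that $f(x_-)<f(x_+)=\tilde x_+$. Then \eqref{Push} gives $\tilde k=k(\xi_+)\xi_+'$ on $(f(x_-),\tilde x_+)$, and by analyticity on $(0,\tilde x_+)$. This contradicts \eqref{Push} on $(0,f(x_-))$, where $\xi_-$ contributes a positive term. The opposite inequality is excluded in the same way.

Finally, $\tilde k$ is bounded near $\tilde x_+$ and $f'$ is bounded on $I$. By \eqref{Push}, $k$ is then bounded near $x_-$ and $x_+$, which means that $a,b>0$.
\end{proof}

\subsection{A bound on the degree}
Lemma \ref{LemShape} only concerns the branches of $f^{-1}$ with values in $I$. We now show that there are no others. Let $\Rh=\mathbb{R}\cup\{\infty\}$ and
\begin{equation*}
X(w):=\frac{x_-+x_+w^2}{1+w^2},\qquad\text{so that}\qquad w^2=\frac{X(w)-x_-}{x_+-X(w)}.
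\end{equation*}
The unique even probability measure on $\Rh$ whose image under $X$ is $\mu$ is
\begin{equation*}
\omega=\frac{(x_+-x_-)^2}{2\pi\alpha}\,\frac{w^2\,dw}{(1+w^2)(x_-+x_+w^2)\left(1-x_-+(1-x_+)w^2\right)}.
\end{equation*}
We also regard $\omega$ as a rational one-form on the Riemann sphere. Let $N(\cdot)$ denote the number of distinct poles of such a form. The form $\omega$ has the poles $\pm i$, two more if $a>0$, two more if $b>0$, and no others. Hence
\begin{equation}\label{Poles}
N(\omega)\leq6,\qquad N(\tilde\omega)\geq4.
\end{equation}

\begin{lem}\label{LemLift}
There is a real rational function $F$, of the same degree as $f$, which pushes the measure $\omega$ to $\tilde\omega$ and restricts to an orientation-preserving topological covering of $\Rh$. This covering has one sheet if $f$ is monotone and two sheets if $f$ is a fold.
\end{lem}
\begin{proof}
We first show that the rational function
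\begin{equation*}
R(x):=\frac{k(x)^2}{\tilde k(f(x))^2f'(x)^2}
\end{equation*}
is a square in $\mathbb{C}(x)$. If $f$ is monotone then $R=1$. If $f$ is a fold, \eqref{Push} reads
\begin{equation*}
\sqrt{R(\xi_-(y))}+\sqrt{R(\xi_+(y))}=1.
\end{equation*}
The germs of $\xi_{\pm}$ and of these two square roots at a generic point generate a finite extension $\mathbb{L}$ of $\mathbb{C}(y)$. If $R$ were not a square, then $\sqrt{R(\xi_{\pm})}$ would be quadratic over the intermediate field $\mathbb{C}(\xi_{\pm})$, with trace zero. By transitivity, the traces from $\mathbb{L}$ to $\mathbb{C}(y)$ of both square roots would vanish. This is impossible since their sum is $1$.

Modulo squares, $R$ coincides with
\begin{equation*}
\frac{f(x)-\tilde x_-}{\tilde x_+-f(x)}\cdot\frac{x_+-x}{x-x_-}.
\end{equation*}
This function is therefore equal to $h(x)^2$ for a rational $h$, which is real because $h^2\geq0$ on $I$. Put $F(w):=w\,h(X(w))$. Then $F$ is odd and $\tilde X\circ F=f\circ X$, whence $\deg F=\deg f$. The image of $\omega$ under $F$ is even and is sent to $\tilde\mu$ by $\tilde X$, so it equals $\tilde\omega$.

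If $f$ is monotone, then $F^2$ is a monotone bijection of $(0,+\infty)$, and the odd function $F$ is a homeomorphism of $\Rh$. If $f$ is a fold, then on $(0,+\infty)$ the function $F^2$ decreases from $+\infty$ to a zero of order two and then increases to $+\infty$. Thus $F$ changes sign at this zero and maps $(0,+\infty)$ monotonically onto $\mathbb{R}$. Being odd, it does the same on $(-\infty,0)$, in the same direction. In both cases, one of $\pm F$ preserves the orientation.
\end{proof}

\begin{lem}\label{LemRH}
Let $\omega_0$ be a rational one-form and let $\varphi$ be a non constant real rational function, with $N(\omega_0)\geq4$ and $N(\varphi^*\omega_0)\leq6$. Then $\deg\varphi\leq2$. If moreover $\varphi$ is injective on $\Rh$ outside a finite set, then $\deg\varphi=1$.
\end{lem}
\begin{proof}
Let $d=\deg\varphi$. Every preimage of a pole of $\omega_0$ is a pole of the pull-back $\varphi^*\omega_0$. By the Riemann--Hurwitz formula, four points have at least $4d-(2d-2)$ preimages. So $2d+2\leq6$. Under the additional assumption, a generic point of $\varphi(\Rh)$ has exactly one real preimage. Its other preimages come in conjugate pairs, so $d$ is odd.
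\end{proof}

The next proof uses L\"uroth's theorem to factor a rational map, a device which is familiar from the composition conditions for moment problems (see e.g. \cite{Chr}).

\begin{lem}\label{LemDegree}
If $f$ is monotone then $\deg f=1$, and if $f$ is a fold then $\deg f=2$.
\end{lem}
\begin{proof}
In the monotone case $\omega=F^*\tilde\omega$, and we conclude by \eqref{Poles} and Lemma \ref{LemRH}.

For a fold, we have $\deg F\geq2$. Let $\sigma$ be the continuous involution of $\Rh$ which exchanges the two sheets of $F$, and define a real rational function $\theta$ by
\begin{equation*}
\omega=\left(\tfrac12+\theta\right)F^*\tilde\omega.
\end{equation*}
Since $F$ pushes $\omega$ to $\tilde\omega$, we have $\theta\circ\sigma=-\theta$ on $\Rh$. If $\theta=0$, then $F^*\tilde\omega=2\omega$ and Lemma \ref{LemRH} gives $\deg F=2$.

Assume $\theta\neq0$. By L\"uroth's theorem, there are real rational functions $u$ and $v$ such that
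\begin{equation*}
\mathbb{R}(F,\theta)=\mathbb{R}(u),\qquad\mathbb{R}(F,\theta^2)=\mathbb{R}(v).
\end{equation*}
Write $F=\varphi\circ v$, $v=q\circ u$ and $\theta=\theta_1\circ u$, with $\varphi$, $q$ and $\theta_1$ real rational. The function $v$ is $\sigma$-invariant, so $\theta\notin\mathbb{R}(v)$, whereas $\theta^2\in\mathbb{R}(v)$. Hence $\deg q=2$, and $\theta_1$ takes opposite values at the two points of a generic fibre of $q$.

We check that $u$ and $\varphi$ satisfy the injectivity assumption of Lemma \ref{LemRH}. If $u(w)=u(w')$ for real $w\neq w'$, then $F(w)=F(w')$ and $\theta(w)=\theta(w')$. So $w'=\sigma(w)$, and $w$ is one of the finitely many zeros or poles of $\theta$. Next, the $\sigma$-invariance of $v$ allows us to write $v=\psi\circ F$ on $\Rh$, for a continuous map $\psi:\Rh\to\Rh$. Then $\varphi\circ\psi$ is the identity. A continuous injection of a circle into itself is onto, so $\psi$ and $\varphi$ are bijections of $\Rh$.

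Finally, consider the form $\omega_1:=(\frac12+\theta_1)\,q^*\varphi^*\tilde\omega$. It satisfies $u^*\omega_1=\omega$. Its trace under $q$, that is, its sum over the two inverse branches of $q$, equals $\varphi^*\tilde\omega$. A trace can have poles only at images of poles, and therefore
\begin{equation*}
4\leq N(\tilde\omega)\leq N(\varphi^*\tilde\omega)\leq N(\omega_1)\leq N(\omega)\leq6.
\end{equation*}
Lemma \ref{LemRH}, applied to $(\tilde\omega,\varphi)$ and to $(\omega_1,u)$, gives $\deg\varphi=\deg u=1$. Thus $\deg F=2$.
\end{proof}

\subsection{Harmonic measures: end of the proof of Theorem \ref{Th3}}
For $z\in\Rh\setminus I$, the harmonic measure at $z$ of the complement of $I$ in the Riemann sphere is
\begin{equation*}
\mathfrak{h}_z(dx)=\frac{\sqrt{(z-x_-)(z-x_+)}}{|x-z|}\,\frac{dx}{\pi\sqrt{(x_+-x)(x-x_-)}},\qquad x\in I,
\end{equation*}
where the first factor is $1$ when $z=\infty$. This formula shows that the measures $\mathfrak{h}_z$ are linearly independent. By \eqref{AB},
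\begin{equation*}
\frac{(x_+-x)(x-x_-)}{x(1-x)}=1-\frac{a^2}{x}-\frac{b^2}{1-x},\qquad\text{whence}\qquad\mu=\frac{1}{2\alpha}\left(\mathfrak{h}_{\infty}-a\,\mathfrak{h}_0-b\,\mathfrak{h}_1\right).
\end{equation*}
Here and below, terms with a zero coefficient are omitted.

Let $f$ be any real rational function such that $f^{-1}(\tilde I)=I$, the preimage being taken in the sphere. Composing solutions of the Dirichlet problem with $f$ shows that $f$ pushes $\mathfrak{h}_z$ to $\tilde{\mathfrak{h}}_{f(z)}$. By linear independence, $f$ then pushes $\mu$ to $\tilde\mu$ if and only if
\begin{equation}\label{Charges}
\frac{1}{\alpha}\left(\delta_{f(\infty)}-a\,\delta_{f(0)}-b\,\delta_{f(1)}\right)=\frac{1}{\tilde\alpha}\left(\delta_{\infty}-\tilde a\,\delta_0-\tilde b\,\delta_1\right).
\end{equation}

\emph{Necessity.} Suppose that $f$ pushes $\mu$ to $\tilde\mu$. Lemmas \ref{LemShape} and \ref{LemDegree} show that $f^{-1}(\tilde I)=I$, so \eqref{Charges} holds. Comparing positive parts gives $f(\infty)=\infty$.

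If $f$ is monotone, it is therefore affine. After a reflection of the target if necessary, it is increasing. In \eqref{Charges}, the masses at infinity give $\tilde\alpha=\alpha$, and the masses to the left of $\tilde I$ give $\tilde a=a$. So $\tilde\beta=\beta$, $\tilde I=I$ and $f(x)=x$.

If $f$ is a fold, then $a,b>0$ and $\tilde a=0$, that is, $\alpha<\beta<1-\alpha$ and $\tilde\alpha=\tilde\beta$. Moreover $f(x)=(x-c)^2/\ell(x)$, where $c\in(0,1)$ and $\ell$ is a non zero polynomial of degree at most one. By \eqref{Charges}, both $f(0)$ and $f(1)$ belong to $\{1,\infty\}$. Thus
\begin{equation*}
\ell(x)=\epsilon_0\,c^2(1-x)+\epsilon_1(1-c)^2x,\qquad(\epsilon_0,\epsilon_1)\in\{(1,1),(0,1),(1,0)\}.
\end{equation*}
The conditions $f(x_{\pm})=\tilde x_+$ amount to
\begin{equation}\label{Edges}
(x-c)^2-\tilde x_+\,\ell(x)=(x-x_-)(x-x_+).
\end{equation}
Both sides are monic quadratic polynomials, so they coincide if and only if they agree at $0$ and $1$. By \eqref{AB} and $1-\tilde x_+=\tilde b^2$, this means
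\begin{equation*}
c\,\tilde b^{\,\epsilon_0}=a,\qquad(1-c)\,\tilde b^{\,\epsilon_1}=b.
\end{equation*}
The solutions for the three values of $(\epsilon_0,\epsilon_1)$ are respectively
\begin{equation*}
(c,\tilde b)=\left(\frac{a}{a+b},\ a+b\right),\qquad\left(a,\ \frac{b}{1-a}\right),\qquad\left(1-b,\ \frac{a}{1-b}\right).
\end{equation*}
Since $\tilde\alpha=(1-\tilde b)/2$, these are \eqref{K1}, \eqref{K2} and \eqref{K3}.

\emph{Sufficiency.} Let $a,b>0$ and take one of these three solutions. Then $c$ and $\tilde b$ lie in $(0,1)$, \eqref{Edges} holds, and $\ell>0$ on $(0,1)$. Evaluating \eqref{Edges} at $c$ shows that $c\in(x_-,x_+)$. The same identity shows that $0\leq f\leq\tilde x_+$ on $I$ and that $f(x_{\pm})=\tilde x_+$. So $f$ takes every value of $\tilde I$ twice on $I$, counting multiplicities. As it has degree two, $f^{-1}(\tilde I)=I$. The left-hand side of \eqref{Charges} equals, in the three cases,
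\begin{equation*}
\frac{\delta_{\infty}-(a+b)\delta_1}{\alpha},\qquad\frac{(1-a)\delta_{\infty}-b\,\delta_1}{\alpha},\qquad\frac{(1-b)\delta_{\infty}-a\,\delta_1}{\alpha}.
\end{equation*}
Each of these is $(\delta_{\infty}-\tilde b\,\delta_1)/\tilde\alpha$, and Theorem \ref{Th3} is proved. \qed

\begin{rem}
Here is the announced construction for the arcsine target. Let $\phi$ be the inverse Joukowski map from the complement of $I$ onto the open unit disc, with $\phi(\infty)=0$. Let $B$ be a Blaschke product of degree $n\geq3$ with real coefficients, which vanishes at $\phi(z)$ for every $z\in\{0,1,\infty\}\setminus I$. Then
\begin{equation*}
f:=\frac14\left(2+B(\phi)+\frac{1}{B(\phi)}\right)
\end{equation*}
is invariant under $\phi\mapsto1/\phi$, so it is a real rational function of degree $n$. It satisfies $f^{-1}([0,1])=I$, and \eqref{Charges} holds with $\tilde\alpha=1/2$ and $\tilde a=\tilde b=0$. Hence $f$ pushes $\mu_{\infty}^{(\alpha,\beta)}$ to the arcsine law.
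\end{rem}

\end{document}
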